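# Determinantal Client Scheduling Can Make Every Client's Loss Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Determinantal Client Scheduling (ADCS) selects $m$ of $K$ clients by combining quality scores with the log-determinant of their gradient correlations. It aims to help the worst-off clients, but its guarantee bounds only the gradient norm, up to a floor of $5\varepsilon^2$ for selection bias $\varepsilon$. We show that this guarantee cannot be upgraded to a uniform bound on any client's loss. For all $2\le m<K$, any positive weight on diversity, and loss or gradient-norm quality scores, we construct smooth non-convex losses with a common minimizer that meet the assumptions of that analysis. With small step sizes, uniform sampling drives every loss to zero, while ADCS, from the same starting point, drives every loss to infinity.

For exact MAP inference with full-batch gradients, we find the sharp threshold. Suppose that gradient norms differ by a factor of at most $\tau>1$ and that absolute cosines are at most $\mu$. The floor disappears if $\mu<1/(m-1+\tau(K-m))$, and divergence is possible for every larger $\mu$. Greedy inference can diverge, with high probability, already for $\mu<1/(K-1)$. We also show that the best universal constant in the floor is $1$. The main tool is a construction that makes fixed losses present a prescribed periodic sequence of Gram matrices to every scheduler.

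## 1 Introduction

In federated learning (FL), a server trains a shared model while contacting only some of the clients in each round. Since similar clients send similar updates, it is natural to prefer a diverse group. Xu, Liang, Boudreau and Sokun (2026) implement this preference with a determinantal point process (DPP). Their method, ADCS, seeks a set that solves

$$\max_{|S|=m}\ (1-\theta)\log\det C_S+\theta\sum_{k\in S}q_k, \tag{1}$$

where $C$ holds the cosines between client gradients and $q_k$ is a quality score. Unlike earlier DPP schedulers, ADCS recomputes $C$ as the model changes.

Their analysis has two parts. For tight gradient clusters with cosines below $1/(m-1)$ in absolute value, they bound the selection bias $\varepsilon$. They then bound the average squared gradient norm by $5\varepsilon^2+O(T^{-1/2})$. Neither part controls the losses, although the method is motivated by the worst-off clients.

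One might expect a better analysis to close this gap. With a fixed kernel, DPP sampling descends a reweighted loss. With $\theta=1$ and loss scores, (1) is a subgradient method for the mean of the $m$ largest losses. However, a counterexample is not immediate either. A scheduler that keeps choosing the same clients lowers their total loss, and loss scores steer it toward whoever has been neglected.

We show that the gap cannot be closed, through the following contributions. All of them concern uniform client weights and one full-batch local step.

- We construct fixed losses whose gradient Gram matrix follows a prescribed periodic path, to any accuracy, whichever clients are selected. Consequently, a symmetric Gram-based scheduler that is an ascent method near one nonsingular Gram matrix can be made to raise every client's loss without bound (Theorem 1).
- We determine the exact cosine threshold for divergence of ADCS with exact MAP inference (Theorem 2). For nearly equal gradient norms it tends to $1/(K-1)$, inside the range allowed by Xu et al. Greedy inference and DPP sampling also diverge inside that range.
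- We show that ADCS itself attains a floor arbitrarily close to $\varepsilon^2$ when the norm ratio is unrestricted (Corollary 2). This matches a known upper bound.

## 2 Related Work

**Biased selection in FL.** Cho et al. (2022) analyze loss-based selection and obtain a non-vanishing bias term. Ajalloeian and Stich (2020) prove a floor of $\varepsilon^2$ for general biased gradients. They show that this floor is tight and that the function value can diverge. Their examples add a freely chosen error to the gradient. Our updates are averages of true client gradients, chosen by the algorithm under study, and the loss of every client diverges.

**DPPs in optimization.** Kulesza and Taskar (2012) survey DPPs, and Chen et al. (2018) give the greedy routine used by ADCS. Zhang et al. (2017) show that sampling with a fixed kernel optimizes a diversified risk. On our instances, such sampling succeeds whenever each client has positive inclusion probability. The failure therefore comes from adapting the kernel.

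**Gradient aggregation.** Xie et al. (2019) identify a nonnegative inner product with the true gradient as the key requirement on an aggregator, and violate it with Byzantine workers. Karimireddy et al. (2021) show that common robust aggregators can fail without attackers. Boudou et al. (2026) prove that only positively affine aggregation universally preserves monotonicity. Quinton and Rey (2024) study aggregators whose weights depend on the Gram matrix. We show that, for symmetric Gram-based schedulers, one stable violation of the inner-product requirement can be sustained forever by honest clients. We know of no earlier result of this kind, or of an earlier divergence threshold for determinantal scheduling.

Two ideas in our proofs are borrowed. Losing by alternating between individually favorable moves is Parrondo's paradox (Parrondo and Dinis, 2004). Splitting a matrix into rank-one terms and realizing each by a fine spiral comes from Nash (1954).

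## 3 Preliminaries

### 3.1 FL System

There are $K$ clients with losses $f_1,\dots,f_K$ on $\mathbb R^d$, and $f=\frac1K\sum_kf_k$. Throughout, $2\le m<K$. In round $t$ the server picks a set $S_t$ of size $m$ and sets

$$w_{t+1}=w_t-\eta_t\bar g_t,\qquad \bar g_t=\frac1m\sum_{k\in S_t}\nabla f_k(w_t).$$

Let $H_T=\sum_{t<T}\eta_t$, and let $\Gamma(w)$ be the Gram matrix of the client gradients. For a Gram matrix $\Gamma$, define

$$C_{kl}=\frac{\Gamma_{kl}}{\sqrt{\Gamma_{kk}\Gamma_{ll}}},\qquad \mu(\Gamma)=\max_{k\ne l}|C_{kl}|,\qquad \tau(\Gamma)=\max_{k,l}\sqrt{\Gamma_{kk}/\Gamma_{ll}}.$$

We call $\mu(\Gamma)$ the *coherence* and $\tau(\Gamma)$ the *norm ratio*. Treating each client as a cluster of radius zero, the cluster assumption of Xu et al. reduces to $\mu(\Gamma)<1/(m-1)$.

### 3.2 Schedulers

The scheduler refreshes its information every $R$ rounds, so in round $t$ it observes data from round $R\lfloor t/R\rfloor$. For $\theta\in[0,1)$, put $\lambda=\theta/(1-\theta)$ and

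$$V(S)=\log\det C_S+\lambda\sum_{k\in S}q_k.$$

*Exact ADCS* maximizes $V$ over sets of size $m$. *Greedy ADCS* builds the set one client at a time, maximizing $V$ at each addition. Ties are broken uniformly at random. We consider the two scores named by Xu et al., $q_k=f_k$ and $q_k=\|\nabla f_k\|$.

A scheduler is *Gram-based* if it draws $S_t$, with fresh randomness, from a distribution that depends only on the observed Gram matrix and commutes with relabeling the clients. We then write $\pi(\Gamma)=\mathbb E[\mathbf 1_S]/m$. ADCS is Gram-based when $\theta=0$ or the scores are gradient norms.

### 3.3 Benign Instances and Divergence

**Definition 1 (Benign instance).** A starting point $w_0$ and nonnegative losses form a *benign instance* if the losses are $L$-smooth, have gradient norms at most $G$, have a common zero, and satisfy, for some $\beta>0$,

$$\Big\|\sum_ka_k\nabla f_k(w)\Big\|^2\ge\beta^2\sum_ka_k^2\min\{2f_k(w),1\}\qquad\text{for all }w\in\mathbb R^d,\ a\in\mathbb R^K. \tag{2}$$

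Such instances satisfy the smoothness, moment and noise assumptions of Xu et al. They are also easy to solve. Draw $S_t$ from any fixed distribution whose mean weights $p=\mathbb E[\mathbf 1_S]/m$ are positive, and let $f_p=\sum_kp_kf_k$. Since $\|\nabla f_k\|^2\le\min\{2Lf_k,G^2\}$, (2) bounds $\mathbb E\|\bar g_t\|^2$ by a constant multiple of $\mathbb E\|\nabla f_p(w_t)\|^2$. For a small constant step $\eta$, smoothness then gives

$$\mathbb Ef_p(w_{t+1})\le\mathbb Ef_p(w_t)-\tfrac\eta2\,\mathbb E\|\nabla f_p(w_t)\|^2.$$

Thus $\nabla f_p(w_t)\to0$ almost surely, and by (2) every loss tends to zero.

**Definition 2 (Divergence).** A scheduler *diverges* on an instance if there are $c,\bar\eta>0$ with the following property. For every $R\ge1$, every $\eta\le\bar\eta/R$, and all deterministic steps $\eta_t\in(0,\eta]$, the event

$$f_k(w_T)\ge f_k(w_0)-2+cH_T\qquad\text{for all }k\text{ and all }T \tag{3}$$

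has probability at least $1-Ke^{-c/\eta}$. It diverges *within $(\mu,\tau)$* if the event also includes coherence at most $\mu$ and norm ratio at most $\tau$ at every iterate. It diverges *surely* if the event holds on every run.

A single instance must therefore work for all horizons, refresh periods and sufficiently small steps. For the steps $\eta_t=\Theta(T^{-1/2})$ used in the analysis of Xu et al., (3) makes every loss $\Omega(\sqrt T)$.

## 4 Hard Instances for Adaptive Scheduling

### 4.1 Prescribing the Gram Matrix

We first show that the model can carry a clock that no scheduler can stop, and that this clock can control the gradient geometry.

**Lemma 1 (Clock construction).** *Let $A(s)=\sum_{j=1}^J\chi_j(s)A_j$, where the $A_j$ are positive definite $K\times K$ matrices and $\chi$ is a smooth periodic curve of probability vectors. Let $\delta\in(0,1/2)$ and $d=1+K+3JK$. There are smooth functions $F_1,\dots,F_K$ on $\mathbb R^d$ with bounded first and second derivatives, a linear function $s(w)$, a point $w_0$ with $s(w_0)=F_k(w_0)=0$, and constants $\beta,\bar\eta>0$ such that:*

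1. *There are $K$ coordinates $y=(y_1,\dots,y_K)$ for which $\nabla_yF_k=\beta e_k$ everywhere.*
2. *For any probability vectors $p_t$ and steps $\eta_t\in(0,\bar\eta]$, the iterates $w_{t+1}=w_t-\eta_t\sum_kp_{t,k}\nabla F_k(w_t)$ satisfy*

$$|s_{t+1}-s_t-\eta_t|\le\delta\eta_t,\qquad\|\Gamma_F(w_t)-A(s_t)\|\le\delta.$$

*Here $s_t=s(w_t)$, and $\Gamma_F$ is the Gram matrix of the $\nabla F_k$.*

*Proof.* Each rank-one part of $A(s)$ is produced by an angle function on a helicoid. The gradient of the angle becomes shorter as the distance from the axis grows. A penalty shared by all clients keeps this distance at a value set by the clock. Appendix A gives the details. ∎

### 4.2 A Criterion for Divergence

For a Gram-based scheduler with $R=1$, the expected inner product of $\nabla f$ and $\bar g_t$ is $\mathbf 1^\top\Gamma\pi(\Gamma)/K$. Its sign decides the worst-case behavior of all the losses.

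**Theorem 1 (Descent or divergence).** *Consider a Gram-based scheduler.*

*(a) Suppose that $\pi$ is continuous at a positive definite $\Gamma^\star$ and $\mathbf 1^\top\Gamma^\star\pi(\Gamma^\star)<0$. For any $\mu>\mu(\Gamma^\star)$ and $\tau>\tau(\Gamma^\star)$, the scheduler diverges within $(\mu,\tau)$ on a benign instance of dimension $O(K^2)$.*

*(b) If $\mathbf 1^\top\Gamma\pi(\Gamma)\ge0$ for every Gram matrix $\Gamma$, the scheduler diverges on no benign instance.*

*Proof.* For (a), we cycle through the $K$ cyclic relabelings of $\Gamma^\star$. The average loss rises in each of them, and a full cycle shares the rise equally among the clients. See Appendix B.

For (b), take $R=1$. Smoothness gives $\mathbb Ef(w_T)\le f(w_0)+\frac12LG^2\sum_t\eta_t^2$. Since $f\ge0$, this contradicts Definition 2 for small steps with $\sum\eta_t^2<\infty$ and $\sum\eta_t=\infty$. ∎

When $\pi$ is continuous on all positive semidefinite matrices, exactly one of the two cases applies. The criterion is especially restrictive for determinantal rules, because the minors of $C$ do not change when a gradient is rescaled or reversed.

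**Corollary 1.** *Suppose that a Gram-based scheduler depends only on the principal minors of $C$, and that $\pi$ is continuous on the correlation matrices near $C_0$. If two clients in a common minimal linearly dependent set of columns of $C_0$ have different inclusion probabilities, the scheduler diverges on a benign instance.*

*Moreover, for every $\mu>1/(K-1)$ and $\tau>1$, sampling with $\Pr(S)\propto\det C_S$ diverges within $(\mu,\tau)$ on a benign instance.*

The proof is in Appendix D.

## 5 FL Divergence under ADCS

### 5.1 The Coherence Threshold

**Theorem 2.** *Fix $\tau>1$ and let*

$$\mu_\star(\tau)=\frac1{m-1+\tau(K-m)}.$$

*(a) Let the losses be $L$-smooth and $f\ge f^\star$. Suppose that the coherence is at most $\mu<\mu_\star(\tau)$ and the norm ratio is at most $\tau$ in rounds $0,\dots,T-1$. Put $\Delta=1-\mu/\mu_\star(\tau)$. For any choice of the sets $S_t$ and any constant step $\eta\le\Delta/(KL)$,*

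$$\frac1T\sum_{t<T}\max_k\|\nabla f_k(w_t)\|^2\le\frac{2K\tau^2\,(f(w_0)-f^\star)}{\Delta\,\eta\,T}.$$

*(b) For every $\mu>\mu_\star(\tau)$, every $\theta\in[0,1)$ and either quality score, exact ADCS diverges surely within $(\mu,\tau)$ on a benign instance.*

*(c) There is $\mu<1/(K-1)$ such that, for every $\theta\in[0,1)$ and either quality score, greedy ADCS diverges within $(\mu,\tau)$ on a benign instance.*

*Proof.* Below the threshold, every subset gives a descent direction. Above it, we give a few clients slightly less correlated but shorter gradients. The determinant prefers these clients, and their average opposes $\nabla f$. For loss scores, we also keep the losses close together, so that the scores never override this preference. See Appendices B and C. ∎

Since $\mu_\star(\tau)<1/(K-1)<1/(m-1)$, the divergent runs can be chosen to satisfy the cluster assumption of Xu et al. in every round. Their bounds remain true on these runs. The gradient norm stays within their floor while all the losses grow. The examples extend to equal clusters of any size by duplicating clients, since ADCS never selects two copies of one client.

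We remark that the condition $\theta<1$ is necessary. Take $\theta=1$, loss scores and $R=1$, and let $\Psi$ be the mean of the $m$ largest losses. Following Davis and Drusvyatskiy (2019), set

$$\widehat\Psi(w)=\min_v\{\Psi(v)+L\|v-w\|^2\}.$$

The minimizer $v$ at $w_t$ satisfies

$$\langle\bar g_t,v-w_t\rangle\le\Psi(v)-\Psi(w_t)+\tfrac L2\|v-w_t\|^2\le0.$$

Hence $\widehat\Psi(w_{t+1})\le\widehat\Psi(w_t)+LG^2\eta_t^2$. As $\Psi\le\widehat\Psi+G^2/(4L)$, the losses stay bounded whenever $\sum\eta_t^2<\infty$. Any positive weight on diversity destroys this protection.

Non-convexity is also necessary. For convex $L$-smooth losses with a common minimizer, no step with $\eta_t\le2/L$ increases the distance to that minimizer.

### 5.2 The Error Floor

Let $\varepsilon=\sup_t\|\bar g_t-\nabla f(w_t)\|$. For $L$-smooth $f\ge f^\star$ and constant $\eta\le1/L$, Ajalloeian and Stich (2020) show that

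$$\frac1T\sum_{t<T}\|\nabla f(w_t)\|^2\le\frac{2(f(w_0)-f^\star)}{\eta T}+\varepsilon^2.$$

Thus the constant $5$ can be lowered to $1$ in our setting. Neither determinantal selection nor the cluster assumption allows a further reduction.

**Corollary 2.** *For every $\mu>0$ and $\alpha\in(0,1)$, there is a benign instance on which exact ADCS with $\theta=0$, $R=1$ and any sufficiently small constant step keeps the coherence at most $\mu$ and satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(w_t)\|^2\ge(1-\alpha)\varepsilon^2>0.$$

The norm ratio of this instance grows as $\alpha\to0$. The proof is in Appendix E.

## 6 Conclusion

We have shown that an adaptive determinantal scheduler can raise every client's loss without bound on problems that uniform sampling solves. For exact ADCS, the boundary between a floor-free guarantee and divergence is the coherence $\mu_\star(\tau)$. For greedy ADCS, we locate the boundary between $\mu_\star(\tau)$ and $1/(K-1)$, which differ by a factor of at most $\tau$. Its exact value remains open.

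These are worst-case results. The instances are non-convex, have large smoothness constants, and use a chosen starting point. They do not conflict with the gains that Xu et al. report for logistic regression. They show that a guarantee for the worst-off clients requires a stronger assumption or a different scheduler.

## A Proof of Lemma 1

**Step 1: Rank-one decomposition.** Choose $\beta>0$ so that every $A_j-\beta^2(I+\mathbf 1\mathbf 1^\top)$ is positive semidefinite. Write each of these matrices as a sum of $K$ terms $vv^\top$. Moving the coefficients $\chi_j$ slightly away from $0$ and $1$, we obtain vectors $v_1,\dots,v_{JK}$ and smooth periodic functions $\omega_i(s)\in(0,1)$ with

$$\Big\|A(s)-\beta^2(I+\mathbf 1\mathbf 1^\top)-\sum_i\omega_i(s)v_iv_i^\top\Big\|\le\frac\delta2. \tag{4}$$

Put $\rho_i=\sqrt{1/\omega_i-1}$, so that $\omega_i(1+\rho_i^2)=1$.

**Step 2: One helicoid.** Fix $i$ and drop it from the notation. For $\xi\in\mathbb R^3$, define

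$$P=\xi_1\cos\xi_3+\xi_2\sin\xi_3,\qquad Q=-\xi_1\sin\xi_3+\xi_2\cos\xi_3,$$

$$D=\tfrac12\big((P-\rho)^2+Q^2\big),\qquad\Phi=\xi_3+\rho\omega Q.$$

Use the orthonormal frame $n_1=(\cos\xi_3,\sin\xi_3,0)$, $n_2=(-\sin\xi_3,\cos\xi_3,0)$, $n_3=(0,0,1)$. The gradients in $\xi$ are

$$\nabla P=n_1+Qn_3,\qquad\nabla Q=n_2-Pn_3,\qquad\nabla\Phi=\omega(n_3+\rho n_2)-\rho\omega(P-\rho)n_3.$$

The vector $\omega(n_3+\rho n_2)$ has squared norm $\omega$. Direct calculation gives

$$\langle\nabla\Phi,\nabla P\rangle=Q(1-\rho\omega P),\qquad\langle\nabla\Phi,\nabla Q\rangle=\omega(P-\rho)(\rho P-1).$$

Since $\nabla D=(P-\rho)\nabla P+Q\nabla Q$, we get $\langle\nabla D,\nabla\Phi\rangle=(1-\omega)(P-\rho)Q$. Also, the components of $\nabla D$ along $n_1$ and $n_2$ are $P-\rho$ and $Q$. Therefore

$$|\langle\nabla D,\nabla\Phi\rangle|\le D,\qquad\|\nabla D\|^2\ge2D. \tag{5}$$

**Step 3: The functions.** Let $\Xi(\xi_1,\xi_2)$ be a smooth compactly supported function equal to $1$ on the disc of radius $2+\max_{i,s}\rho_i(s)$. Let $\Lambda=1+\max_{i,k}|v_{ik}|$, and set

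$$\widetilde\Phi_i=\xi_3+\Xi\rho_i\omega_iQ,\qquad U_i=\Lambda\,\Xi D_i.$$

Both $\widetilde\Phi_i-\xi_3$ and $U_i$ are periodic in $\xi_3$ and in $s$, and compactly supported in $(\xi_1,\xi_2)$. Hence all their derivatives are bounded. Near any point with $D_i\le1$, we have $\widetilde\Phi_i=\Phi_i$ and $U_i=\Lambda D_i$.

Write $w=(z,y,\zeta_1,\dots,\zeta_{JK})$ with $z\in\mathbb R$, $y\in\mathbb R^K$ and $\zeta_i\in\mathbb R^3$. Put $s=z/\beta$. For a small $h>0$, define

$$F_k(w)=-\beta z+\beta y_k+h\sum_i\Big(v_{ik}\widetilde\Phi_i(\zeta_i/h,s)+U_i(\zeta_i/h,s)\Big).$$

Start at $z=0$, $y=0$ and $\zeta_i=h(\rho_i(0),0,0)$. At this point all $F_k$ and $D_i$ vanish. The $F_k$ have bounded first and second derivatives, and property 1 holds.

Below, constants do not depend on $h$. We have $\partial_zF_k=-\beta+O(h)$, so every update satisfies $s_{t+1}-s_t=\eta_t(1+O(h))$.

**Step 4: The iterates stay near the helicoids.** Take $\bar\eta=h^2$ and put $\sigma=\eta_t/h\le h$. While $D_i\le1$, the variable $\xi=\zeta_i/h$ moves by

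$$-\sigma\big(\langle v_i,p_t\rangle\nabla\Phi_i+\Lambda\nabla D_i\big).$$

By (5), the vector in parentheses has inner product at least $(2\Lambda-|\langle v_i,p_t\rangle|)D_i\ge D_i$ with $\nabla D_i$. Taylor's theorem in $(\xi,s)$ gives a constant $M$ such that the next value of $D_i$ satisfies

$$D_i^+\le(1-\sigma)D_i+M(\sigma^2+\eta_t)\le(1-\sigma)D_i+2Mh\sigma.$$

For small $h$, induction gives $D_i\le2Mh\le1$ in every round. Thus $\nabla U_i=O(\sqrt h)$ and $\|\nabla\Phi_i\|^2=\omega_i(s_t)+O(\sqrt h)$. Adding the contributions of $z$, $y$ and the $\zeta_i$, we obtain

$$\Gamma_F(w_t)=\beta^2\mathbf 1\mathbf 1^\top+\beta^2I+\sum_i\omega_i(s_t)v_iv_i^\top+O(\sqrt h).$$

Together with (4), this proves property 2 for small $h$. ∎

## B Proof of Theorem 1(a)

We prove a stronger statement that also covers loss scores. The *centered losses* are $x_k=f_k-f$.

**Lemma 2.** *Let $\Gamma^\star$ be positive definite, and let $\pi^\star$ be a probability vector with $c^\star=-\mathbf 1^\top\Gamma^\star\pi^\star/K>0$. Assume one of the following.*

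*(A) The scheduler is Gram-based, $\pi$ is continuous at $\Gamma^\star$, and $\pi(\Gamma^\star)=\pi^\star$.*

*(B) The scheduler is exact or greedy ADCS with loss scores and $\theta\in(0,1)$. There is $b\in(0,1]$ such that, for all small $\delta$, whenever the observed Gram matrix is within $\delta$ of $\Gamma^\star$ and the observed centered losses satisfy $\|x\|\le b$, every possible output $p=\mathbf 1_S/m$ satisfies*

$$\mathbf 1^\top\Gamma^\star p=-Kc^\star,\qquad x^\top\Gamma^\star(p-\pi^\star)\ge-O(\delta).$$

*Then, for any $\mu>\mu(\Gamma^\star)$ and $\tau>\tau(\Gamma^\star)$, the scheduler diverges within $(\mu,\tau)$ on a benign instance of dimension $O(K^2)$. It does so surely in case (B), and also in case (A) if it returns one fixed set near $\Gamma^\star$.*

**Step 1: The cycle.** Let $\Pi$ be the cyclic permutation matrix and put $\Gamma_j=\Pi^j\Gamma^\star\Pi^{-j}$. Then

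$$\sum_{j=1}^K\Gamma_j\Pi^j\pi^\star=\sum_{j=1}^K\Pi^j\Gamma^\star\pi^\star=-Kc^\star\mathbf 1. \tag{6}$$

Fix any $\kappa>0$. We will choose a small $\varphi$, and then small $\ell$ and $\delta$. Implied constants do not depend on these three parameters.

Divide a period of length $\ell$ into $K$ equal slots. In slot $j$, set

$$A(s)=(1-u(s))\kappa I+u(s)\Gamma_j,$$

where $u$ is smooth, has period $\ell/K$, and takes values in $[0,1]$. Within a slot, $u$ rises from $0$ to $1$, stays at $1$ on a *plateau*, returns to $0$, and stays at $0$ during a *rest*. The two *ramps* together take a fraction $\varphi^2$ of the slot, and the rest takes a fraction $\varphi$.

Apply Lemma 1 with $J=K+1$. Mixing with $\kappa I$ increases neither coherence nor norm ratio. For small $\delta$, therefore, $\Gamma_F(w_t)$ obeys the bounds $\mu$ and $\tau$.

**Step 2: The losses.** Put $f_k=\psi(F_k+4)$, where

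$$\psi(r)=\begin{cases}0,&r\le0,\\ r^2/2,&0\le r\le1,\\ r-1/2,&r\ge1.\end{cases}$$

These losses have bounded, Lipschitz gradients. They all vanish when the coordinates of $y$ are sufficiently negative. Since $(\psi')^2=\min\{2\psi,1\}$, the $y$-components of the gradients give (2). So the instance is benign.

We analyze the run on the losses $F_k+7/2$ and show that

$$F_k(w_T)\ge\tfrac12c^\star H_T-2\qquad\text{for all }k,T. \tag{7}$$

On this event, $f_k=F_k+7/2$ near every iterate. The run then coincides with the run on the $f_k$, and (3) follows.

**Step 3: Discretization.** Write $F=(F_1,\dots,F_K)$ and $p_t=\mathbf 1_{S_t}/m$. Reduce $\bar\eta$ so that $\bar\eta\le\delta\ell$, the observed Gram matrix is within $2\delta$ of $A(s_t)$, and

$$F(w_{t+1})-F(w_t)=-\eta_t\big(A(s_t)p_t+O(\delta)\big). \tag{8}$$

This is possible because the $F_k$ have bounded first and second derivatives, and the steps between refreshes total at most $R\eta\le\bar\eta$.

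Once the clock has crossed an interval $\mathcal I$ within a period, the rounds with $s_t\in\mathcal I$ have total step size $|\mathcal I|+O(\delta\ell)$. During any part of a period, $F$ changes by $O(\ell)$.

**Step 4: Case (A).** On plateau $j$, the conditional mean of $p_t$ is $\Pi^j\pi^\star+o(1)$ as $\delta\to0$. Define the martingale

$$Z_T=-\sum_{\substack{t<T\\ s_t\text{ on a plateau}}}\eta_tA(s_t)\big(p_t-\mathbb E[p_t\mid\text{past}]\big).$$

By (6) and (8), the change of $F-Z$ over a full period is $\ell\,(c^\star\mathbf 1+O(\varphi)+o(1))$. The total step size in the period is $\ell(1+O(\delta))$. For small $\varphi,\delta,\ell$, it follows that

$$F_k(w_T)-Z_{T,k}\ge\tfrac34c^\star H_T-1,$$

where the last term covers an unfinished period.

The increments of $Z_{T,k}$ are bounded by $M\eta_t$ for a constant $M$. Put $a=c^\star/(2M^2\eta)$. By Hoeffding's lemma, $\exp(-aZ_{T,k}-ac^\star H_T/4)$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives

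$$\Pr\big(\exists T:\ Z_{T,k}\le-1-c^\star H_T/4\big)\le e^{-a}.$$

A union bound over $k$ proves (7) with the required probability. If the scheduler returns one fixed set near $\Gamma^\star$, then $Z=0$.

**Step 5: Case (B).** Let $x^n$ be the centered losses in the first round of period $n$, so $x^0=0$. We claim that $\|x^n\|\le b/2$ for all $n$.

Assume this for $n$. During period $n$, the current and observed centered losses equal $x^n+O(\ell)$, so their norms are at most $b$. If $\|x^n\|\le b/4$, the claim for $n+1$ is immediate for small $\ell$. Otherwise, (8) gives

$$\|x^{n+1}\|^2-\|x^n\|^2=-2\sum_t\eta_t\,(x^n)^\top A(s_t)p_t+O(\delta\ell+\ell^2), \tag{9}$$

where the sum runs over period $n$. We bound three parts of this sum from below.

- *Plateaus.* By (B) and relabeling, on plateau $j$ we have $(x^n)^\top\Gamma_jp_t\ge(x^n)^\top\Pi^j\Gamma^\star\pi^\star-O(\delta+\ell)$. The main terms cancel by (6), since $x^n\perp\mathbf 1$. The plateaus contribute at least $-O(\ell(\delta+\ell))$.
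- *Ramps.* These contribute at least $-O(\varphi^2\ell)$.
- *Rests.* Here all observed log-determinants are $O(\delta)$. Since $\lambda>0$, both versions of ADCS select a set whose total observed loss is within $O(\delta)$ of the largest possible. The $m$ largest entries of a nonzero centered vector $x$ have positive sum, because $m<K$. By compactness, this sum is at least $c_1\|x\|$ for some $c_1>0$. The rests contribute at least $\varphi\ell\kappa c_1b/(4m)-O(\ell(\delta+\ell))$.

Choose $\varphi$ so small that the gain from the rests is more than twice the loss from the ramps. Then choose $\delta$ and $\ell$ small. The right side of (9) becomes negative, which proves the claim.

The first condition in (B) therefore applies on every plateau. By (8), the mean of the $F_k$ rises by $\ell(c^\star+O(\varphi+\delta))$ per period. For small parameters it is at least $c^\star H_T/2-1$ at time $T$. Each $F_k$ is within $b\le1$ of the mean, so (7) holds on every run. ∎

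## C Proof of Theorem 2

**Step 1: Part (a).** Fix a round. Put $\nu_k=\|\nabla f_k(w_t)\|$ and $W=\frac1m\sum_{k\in S_t}\nu_k^2$. We use $\nu_k\nu_l\le(\nu_k^2+\nu_l^2)/2$ inside $S_t$ and $\nu_l\le\tau\nu_k$ outside it. This gives

$$\langle\nabla f(w_t),\bar g_t\rangle\ge\frac{1-(m-1)\mu-(K-m)\tau\mu}{K}\,W=\frac{\Delta W}{K}.$$

Also $\|\bar g_t\|^2\le W$ and $W\ge\max_k\nu_k^2/\tau^2$. Smoothness yields $f(w_{t+1})\le f(w_t)-\eta\Delta W/(2K)$. Summing over $t$ proves (a).

**Step 2: A family of kernels.** For $B\subset[K]$, $a>0$ and $\gamma\ge0$, let $C(a,\gamma)$ have unit diagonal and off-diagonal entries

$$C_{kl}=-a+\gamma\big(\mathbf 1_B(k)+\mathbf 1_B(l)\big).$$

If $a<1/(K-1)$ and $\gamma$ is small, this matrix is positive definite and has coherence at most $a$.

Let $|S|=n$ with $2\le n\le m$, and let $a<1/(m-1)$. Every off-diagonal entry of the inverse of $C(a,0)_S$ equals

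$$\frac a{(1+a)(1-(n-1)a)}>0.$$

Differentiating the log-determinant in $\gamma$ gives

$$\log\det C(a,\gamma)_S=\log\det C(a,0)_S+\frac{2a(n-1)\,|S\cap B|}{(1+a)(1-(n-1)a)}\,\gamma+O(\gamma^2). \tag{10}$$

Thus, for small $\gamma>0$, among sets of equal size the determinant strictly prefers those with more members of $B$.

Give the clients in $B$ norm $\nu_k=g$ and the others norm $\nu_k=g\tau'$. Put $\Gamma=\operatorname{diag}(\nu)\,C(a,\gamma)\operatorname{diag}(\nu)$. At $\gamma=0$,

$$\mathbf 1^\top\Gamma\mathbf 1_S=(1+a)\sum_{k\in S}\nu_k^2-a\Big(\sum_{k\in S}\nu_k\Big)\Big(\sum_{k=1}^K\nu_k\Big). \tag{11}$$

If (11) is negative, the left side stays negative for small $\gamma>0$. After fixing $\gamma$, we take $g$ small for gradient-norm scores, or $b$ small for loss scores. Then, near $\Gamma$, the scores cannot overturn any strict preference in (10).

**Step 3: Part (b).** Choose $\tau'\in(1,\tau)$ with $\mu_\star(\tau')<\mu$. Since $\mu_\star(\tau')<1/(K-1)$, we can choose

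$$\mu_\star(\tau')<a<\min\{\mu,\,1/(K-1)\}.$$

Take $B=[m]$. Exact ADCS then selects $B$ near $\Gamma$. For $S=B$, (11) equals $g^2m\,(1-a/\mu_\star(\tau'))<0$.

Apply Lemma 2 with $\Gamma^\star=\Gamma$ and $\pi^\star=\mathbf 1_B/m$. Case (A) covers $\theta=0$ and gradient-norm scores. Case (B) covers loss scores, because the output is always $\pi^\star$.

**Step 4: Part (c).** Take $B=[m-1]$ and $\tau'=1+r$, where $0<r<\min\{1,\tau-1\}$. Whatever its first pick, greedy ADCS next adds members of $B$ until $B$ is exhausted. Its output is therefore $B\cup\{i\}$ for some $i\notin B$.

For such a set and $a=1/(K-1)$, (11) multiplied by $(K-1)/g^2$ equals

$$K(m+2r+r^2)-(m+r)\big(K+r(K-m+1)\big)=(m-1)\,r\,\big(r-(K-m)\big)<0.$$

We may thus fix $a<\mu<1/(K-1)$ with (11) still negative, and then fix a small $\gamma$.

Suppose first that $\theta=0$ or the scores are gradient norms. The output distribution is determined by the signs of finitely many continuous functions $V(S)-V(S')$ of the Gram matrix. These signs are locally constant on a dense open set. Choose $\Gamma^\star$ in this set and close to $\Gamma$, and apply Lemma 2(A).

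Now consider loss scores with $\theta>0$. Take $\Gamma^\star=\Gamma$, and let $\pi^\star$ be the average of $\mathbf 1_{B\cup\{i\}}/m$ over $i\notin B$. The first condition in (B) holds by symmetry.

For the second condition, consider the selected client $i\notin B$. If it was picked first, it has the largest observed loss. Otherwise it was picked last, when all clients outside $B$ had equal log-determinant gains up to $O(\delta)$. In both cases,

$$x_i\ge\max_{l\notin B}x_l-O(\delta).$$

For $l\notin B$, the entry $(\Gamma x)_l$ equals $(g\tau')^2(1+a)x_l$ plus a term that does not depend on $l$. Hence

$$x^\top\Gamma(p-\pi^\star)=\frac{(g\tau')^2(1+a)}m\Big(x_i-\frac1{K-m+1}\sum_{l\notin B}x_l\Big)\ge-O(\delta).$$

Lemma 2(B) completes the proof. ∎

## D Proof of Corollary 1

Let $z$ be a nonzero kernel vector of $C_0$ supported on the minimal dependent set. It is unique up to scaling and has no zero entry on that set. Put $D=\operatorname{diag}(\pi(C_0))$. By hypothesis, $Dz$ is not a multiple of $z$, so $C_0Dz\ne0$.

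The quadratic form $\nu\mapsto\nu^\top C_0D\nu$ vanishes at $z$ and has gradient $C_0Dz\ne0$ there. It is therefore negative at some $\nu$ arbitrarily close to $z$ with no zero entries.

Choose a positive definite correlation matrix $C$ close to $C_0$, and put $\Gamma^\star=\operatorname{diag}(\nu)\,C\operatorname{diag}(\nu)$. Its correlation matrix has the same principal minors as $C$. By continuity,

$$\mathbf 1^\top\Gamma^\star\pi(\Gamma^\star)=\nu^\top C\operatorname{diag}(\pi(C))\,\nu<0.$$

Theorem 1(a) now applies.

For DPP sampling, use $C(a,\gamma)$ from Appendix C with $B=\{1\}$. At $\gamma=0$, its smallest eigenvalue is $1-(K-1)a$, which changes sign at $a=1/(K-1)$. By the intermediate value theorem, there are values $a(\gamma)\to1/(K-1)$ as $\gamma\to0$ for which $C_0=C(a(\gamma),\gamma)$ has smallest eigenvalue zero.

For small $\gamma>0$, this matrix has rank $K-1\ge m$, so $\pi$ is continuous near it. Its kernel is spanned by a vector $z$ close to $\mathbf 1$, so all $K$ columns form a minimal dependent set.

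Its principal minors of order $m$ take two values. By (10), whose remainder is uniform for $a$ near $1/(K-1)$, the larger value occurs when $1\in S$. Thus client $1$ has a larger inclusion probability than the others. The resulting $\Gamma^\star$ has coherence arbitrarily close to $1/(K-1)$ and norm ratio arbitrarily close to $1$. ∎

## E Proof of Corollary 2

Take $B=[m]$ and $0<a<\min\{\mu,1/(K-1)\}$. Fix a small $\gamma<a/2$ such that $C=C(a,\gamma)$ is positive definite and $B$ is its unique determinant maximizer. Form $\Gamma^\star$ by giving norm $\nu_0$ to the clients in $B$ and norm $1$ to the others. For small $\nu_0$,

$$\mathbf 1^\top\Gamma^\star\mathbf 1_B=-\nu_0\,m(K-m)(a-\gamma)+O(\nu_0^2)<0.$$

Define $g_0^2=\mathbf 1_{B^c}^\top C\,\mathbf 1_{B^c}/K^2>0$ and $u_0=g_0^2/16$. Choose $\kappa\le\min\{u_0,\nu_0^2\}$ so small that $B$ remains the unique maximizer for the correlation matrix of $(1-u)\kappa I+u\Gamma^\star$, for every $u\in[u_0,1]$. Use this $\kappa$ in the construction of Lemma 2, with $\delta\le u_0$ small enough to preserve that choice. The run diverges surely, and its coherence is at most $\mu$.

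We bound the bias in two cases.

- If $u(s_t)\le u_0$, every client gradient has squared norm at most $3u_0$. The squared bias is then at most $12u_0<g_0^2$.
- If $u(s_t)\ge u_0$, ADCS selects the corresponding relabeling of $B$. Then $\|\bar g_t\|\le\nu_0+\sqrt\delta$ and $\|\nabla f(w_t)\|\le g_0+O(\nu_0+\sqrt\delta)$.

Hence $\varepsilon\le g_0+O(\nu_0+\sqrt\delta)$. Also $\varepsilon>0$, since $\langle\bar g_t,\nabla f(w_t)\rangle<0$ on the plateaus for small $\delta$.

On the plateaus, $\|\nabla f(w_t)\|^2\ge g_0^2-O(\nu_0+\delta)$. With a constant step size, they account for a fraction $1-O(\varphi+\delta)$ of the rounds in each period. Taking first $\nu_0$, and then $\varphi$ and $\delta$, sufficiently small proves the claim. ∎
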